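# The Effect of the Location of a Random Delay on the Average Data Rate in Networked Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constant delay can be moved between the measurement path, the digital channel and the actuation path of a feedback loop without changing the data rate needed for control. This paper asks whether the same holds for a random delay. We consider a Gaussian linear time-invariant (LTI) plant with scalar control input and sensor output, under a time-averaged quadratic cost. The delays are i.i.d., range from $0$ to $H\ge1$, may reorder packets, and are known causally at both ends. Packets on the two analog paths may carry vectors. The three locations then share the same optimal cost and the same directed information bound. Yet, as the excess cost $\delta$ vanishes, their minimal rates can grow as different multiples of $\frac12\log(1/\delta)$.

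The plant enters through one impulse response, of order $n$. For almost every such response, the multiple on the measurement path is the throughput of a queue with $n$ places, and on the actuation path it is one. In the channel it lies between $1$ and $1+\frac12+\dots+\frac1n$, and no smaller upper bound holds for all delay laws. We determine the channel multiple exactly for $n\le2$ and within a factor of two in general. For almost every response, the directed information bound is within a constant of the minimal rate under channel delay if and only if $H\le\min\{2,n-1\}$.

**Index Terms.** Networked control systems, data rate constraints, random delay, packet reordering, directed information.

## I. Introduction

A networked control system (NCS) may suffer delay before the encoder, between the encoder and the decoder, or after the decoder. A designer who decides where to compress a signal also decides on which side of the compression the network delay falls. It is therefore useful to know whether this choice affects the required data rate.

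Without delay, the trade-off between rate and performance is governed by directed information. For plants with scalar input and output, [2] bounds the minimal average rate from below and approaches the bound to about $1.254$ bits per sample with entropy-coded dithered quantizers (ECDQs). For vector plants, [3] computes the bound by semidefinite programming, and [4], [5] give codes with a bounded excess rate. Shared randomness is treated in [6]. Recently, [7] established a logarithmic gap for general nonlinear systems over a finite horizon.

Random delay has mostly been studied without rate constraints. Two standard remedies are to process the measurement history at the sensor [9] and to send sequences of planned inputs to the actuator [10]. Rate constraints and packet drops are combined in [8] for first-order processes. There, an unacknowledged packet is viewed as side information that the decoder may lack. Our converse for channel delay is related to that viewpoint.

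The closest work is that of Barforooshan, Derpich, Stavrou and Østergaard [1]. For constant delay, they recover the $1.254$-bit gap and show that the three delay locations are equivalent once the side information is adjusted [1, Theorem 4 and Lemma 8]. They also introduce a reordering channel whose encoder knows the delay of the current word. For that channel they prove a directed information lower bound. Their upper bound buffers every word to the largest delay, so it does not reach the performance levels that early arrivals make possible. To our knowledge, the three locations have not been compared in terms of data rate when the delay is random.

In this paper, we make that comparison for bounded i.i.d. delays known causally at both ends, with a time-averaged cost and vector-valued packets on the analog paths. At every performance level, the measurement path needs the least rate and the channel the most. The $1.254$-bit gap survives on the measurement path.

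We then let the excess cost $\delta$ tend to zero and study the *slope*, meaning the coefficient of $\frac12\log(1/\delta)$ in the rate. The results below hold for almost every control response of order $n$, as defined in Section III.

| Location of the delay | Slope | Equal to one if and only if |
|---|---|---|
| Measurement path | throughput $\gamma\le 1$ of a queue with $n$ places | $n>H$ |
| Actuation path | $1$ | always |
| Channel | between $1$ and $\sum_{j\le n}1/j$ | $n=1$ or $H\le2$ |

For uniform delays and $H\to\infty$, the three slopes tend to $0$, $1$ and $\sum_{j\le n}1/j$. Under channel delay, the directed information bound can thus be too small by an arbitrarily large factor. Neither the constant gaps of [1], [2], [4], [5] nor the logarithmic gap of [7] extends to this setting.

Sections II and III give the notation and the problem. Section IV treats the measurement path. Sections V and VI derive lower and upper bounds for the other two locations and compare all three. Section VII contains an example, and Section VIII concludes. The longer proofs are in the appendices.

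## II. Notation

Time runs over $\mathbb N_0$. We write $x^k=(x(0),\dots,x(k))$ and $x^+=\max\{x,0\}$. Logarithms are to base two, and $\log^-x=(-\log x)^+$. Entropy, differential entropy and mutual information are denoted by $\mathsf H$, $\mathsf h$ and $I$; see [13].

For a matrix $T$, $\pi(T)$ is the product of its nonzero singular values, with $\pi(0)=1$. If $T$ has rank $r$, the Cauchy–Binet formula shows that $\pi(T)$ is at least the magnitude of each $r\times r$ minor.

The symbols $C$ and $O(1)$ stand for quantities bounded in terms of the plant and the delay law only.

## III. Problem Formulation

The plant is
$$
\begin{aligned}
x(k+1)&=Ax(k)+B_1w(k)+B_2u(k),\\
z(k)&=C_1x(k)+D_{12}u(k),\\
y(k)&=C_2x(k)+D_{21}w(k),
\end{aligned}\tag{1}
$$
where $u$ and $y$ are scalar and $w$ is i.i.d. $\mathcal N(0,I)$.

**Assumption III.1.** We have $B_1D_{21}^T=0$. The Riccati equations
$$X=A^TXA+C_1^TC_1-\Omega K^TK,\qquad Y=A(Y-LL^T)A^T+B_1B_1^T$$
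have solutions $X,Y\succeq0$, where
$$\Omega=D_{12}^TD_{12}+B_2^TXB_2>0,\qquad K=-\Omega^{-1}(B_2^TXA+D_{12}^TC_1),$$
$$\sigma^2=C_2YC_2^T+D_{21}D_{21}^T>0,\qquad L=YC_2^T/\sigma .$$
The matrix $A+B_2K$ is stable, and $x(0)\sim\mathcal N(0,Y)$ is independent of $w$. The *control response* $g(j)\triangleq KA^jL$, $j\ge0$, is not identically zero.

**Assumption III.2.** The delays $h(k)\in\{0,\dots,H\}$ are i.i.d., with $H\ge1$, $\Pr\{h(k)=0\}>0$ and $\alpha\triangleq\Pr\{h(k)=H\}>0$. The designer may choose any common randomness $\eta$. The sequence $h$, the variable $\eta$ and the pair $(x(0),w)$ are mutually independent.

A packet sent at time $k$ over the delayed link arrives at time $a_k\triangleq k+h(k)$. The newest packet received by time $t$ has index
$$l_t\triangleq\max\{k:a_k\le t\},$$
with $l_t=-1$ if there is none. Hence $0\le t-l_t\le H$.

At each time the encoder emits a binary word $y_q(k)$ of length $\ell_k$. The three locations of the delay are described by
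$$
\begin{array}{lll}
\text{(M) measurement path:}&y_q(k)=\mathcal E_k(y^{l_k}),&u(k)=\mathcal D_k(y_q^k),\\
\text{(A) actuation path:}&y_q(k)=\mathcal E_k(y^k),&u(k)=\mathcal D_k(y_q^{l_k}),\\
\text{(C) channel:}&y_q(k)=\mathcal E_k(y^k),&u(k)=\mathcal D_k\big((y_q(i))_{i:\,a_i\le k}\big).
\end{array}\tag{2}
$$
The mappings are measurable and may also depend on $(h^k,\eta)$. The word $y_q(k)$ belongs to a prefix-free codebook determined by $h^k$, $\eta$ and the earlier words. In (C), the codebook may use only those earlier words with $a_i\le a_k$. A codebook may consist of the empty word alone; forbidding this costs at most one bit per sample.

**Remark 1.** Model (C) is the channel of [1]. In (M), each sensor packet holds the last $H+1$ samples. In (A), the decoder may forward to the actuator anything it has computed from $y_q^k$. These are the remedies of [9], [10], and they prevent the analog links from discarding information.

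In all three cases the loop realizes a law of the form
$$u(k)=\mathcal K_k(y^{l_k},h^k,\eta).\tag{3}$$
Such a law is *admissible* if $\sup_k\mathbf E[|x(k)|^2+u(k)^2]<\infty$. Performance and rate are
$$\sigma_z^2=\limsup_{N\to\infty}\frac1N\sum_{k<N}\mathbf E|z(k)|^2,\qquad \mathcal R=\limsup_{N\to\infty}\frac1N\sum_{k<N}\mathbf E\,\ell_k .$$
Let $\mathcal R_M(D)$, $\mathcal R_A(D)$ and $\mathcal R_C(D)$ be the infima of $\mathcal R$ over the admissible schemes of each type with $\sigma_z^2\le D$. Minimizing the average directed information rate of [1, Theorem 1] gives
$$\mathcal I(D)\triangleq\inf\ \limsup_{N\to\infty}\frac1N\sum_{k<N}I\big(u(k);y^{l_k}\mid u^{k-1},h\big),\tag{4}$$
where the infimum is over admissible laws (3) with $\sigma_z^2\le D$.

**Remark 2.** Unlike [1], we require neither an invertible decoder nor asymptotic stationarity along each delay realization. The latter would suppress the effect under study. Almost surely $l_k=k-H$ infinitely often, so a limiting covariance between $u(k)$ and any of the latest $H$ innovations would have to vanish.

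The following form of the separation principle turns control into tracking. Let $e$ be the innovations of $y$ under $u=0$, normalized to be i.i.d. $\mathcal N(0,1)$. Define
$$v(t)\triangleq u(t)-\sum_{i<t}KA^{t-1-i}B_2u(i),\qquad s(t,k)\triangleq\sum_{i=0}^kg(t-i)e(i).$$

**Lemma 1.** *Under Assumptions III.1 and III.2, replacing $(y,u)$ by $(e,v)$ in (2) and (3) does not change the classes of schemes. A law is admissible if and only if $\sup_t\mathbf E(v(t)-s(t,l_t))^2<\infty$. In that case,*
$$\sigma_z^2=D_{\inf}+\Omega\limsup_{N\to\infty}\frac1N\sum_{t<N}\mathbf E\big(v(t)-s(t,l_t)\big)^2,\tag{5}$$
*where $D_{\inf}$ depends only on the plant and the delay law. The sum in (4) equals $I(e^{N-1};v^{N-1}\mid h)$.*

*Proof.* See Appendix A. ∎

Both assumptions are in force from now on. For $D>D_{\inf}$ we set
$$\delta\triangleq(D-D_{\inf})/\Omega,\qquad\lambda\triangleq\tfrac12\log(1/\delta).$$
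Estimates involving $C$ or $O(1)$ refer to $0<\delta\le1$.

Let $g(j)=cF^jb$ be a minimal realization. Its dimension $n$, the *order* of $g$, is at most that of $x$. With $\xi(k)=F\xi(k-1)+be(k)$ and $\xi(k)=0$ for $k<0$, we have
$$s(t,k)=cF^{t-k}\xi(k).\tag{6}$$
The response satisfies a recurrence $g(j)=\sum_{i=1}^np_ig(j-i)$ for $j\ge n$. It is therefore specified by
$$\theta=(g(0),\dots,g(n-1),p_1,\dots,p_n)\in\mathbb R^{2n}.$$

**Definition 1.** A statement holds for *almost every* $g$ if, for fixed $n$ and a fixed delay law, it holds for Lebesgue-almost every $\theta$. The response is *regular* if
$$\det[g(d+i+j)]_{0\le i,j<m}\ne0\qquad\text{for }1\le m\le n,\ 0\le d\le H.$$

Almost every $g$ is regular. Indeed, these determinants are polynomials in $\theta$, and they are positive for $g(j)=\sum_{i=1}^n\mu_i^j$ with distinct $\mu_i>0$. Moreover, every minimal $(F,b,c)$ comes from a plant. Take $A=F$, $B_1=b$, $z=u-cx$ and $y=C_2x$ with $C_2b=1$, and choose $B_2$ to make $F+B_2c$ stable. Then $X=0$ and $Y=bb^T$ satisfy Assumption III.1.

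## IV. Rate Problem in the Presence of Delay on the Measurement Path

We first order the three rates and show that (4) describes the smallest one. The last inequality below adapts the ECDQ argument of [2] to time-varying laws.

**Theorem 1.** *For every $D>D_{\inf}$,*
$$\mathcal I(D)\le\mathcal R_M(D)\le\mathcal R_A(D)\le\mathcal R_C(D),\qquad \mathcal R_M(D)\le\mathcal I(D)+1+\tfrac12\log\tfrac{2\pi\mathrm e}{12}.$$

*Proof.* See Appendix B-A. ∎

All of our remaining converses use the following version of Shannon's lower bound.

**Lemma 2.** *Let $E$ be a standard Gaussian vector independent of $Z$, and let $\hat S$ be a function of $(W,Z)$. For any matrix $T$,*
$$I(E;W\mid Z)\ge\lambda\operatorname{rank}T+\log\pi(T)-\mathbf E|TE-\hat S|^2/\delta .$$

*Proof.* Let $r=\operatorname{rank}T$ and $d=\mathbf E|TE-\hat S|^2$. We may assume $r\ge1$. Project $\hat S$ on the range of $T$, which does not increase the error. Since Gaussian vectors maximize entropy,
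$$I(E;W\mid Z)\ge I(TE;\hat S)\ge\log\pi(T)-\tfrac r2\log(d/r).$$
The claim follows from $\frac r2\log\frac d{r\delta}\le d/\delta$. ∎

By Lemma 1, the vector to be tracked over $N$ steps is $T_Ne^{N-1}$, where
$$[T_N]_{t,i}=g(t-i)\,\mathbf 1\{i\le l_t\},\qquad0\le t,i<N.$$
Its rank can be much smaller than $N$. Innovations arrive in bursts, they affect the future only through an $n$-dimensional state, and each control sample reads one dimension of that state. This suggests a queue.

**Definition 2.** At time $t$, the jobs $l_{t-1}+1,\dots,l_t$ arrive at an initially empty buffer with $n$ places. Jobs that do not fit are lost. The oldest job present, if any, is then served. With $\nu_t=l_t-l_{t-1}$, the content after service is
$$Q_t=\big(\min\{n,Q_{t-1}+\nu_t\}-1\big)^+ .$$
Let $S_N$ be the number of services before time $N$. The *throughput* is $\gamma\triangleq\lim_N\mathbf ES_N/N$.

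The limit exists because $(Q_{t-1},h(t-H),\dots,h(t))$, $t\ge H$, is a finite Markov chain that determines whether a service occurs at time $t$.

**Lemma 3.** *Fix $N$ and a delay realization. For every $g$ of order $n$, $\operatorname{rank}T_N\le S_N$. Furthermore, $T_N$ has an $S_N\times S_N$ minor $P_N(\theta)$ that is a nonzero polynomial with integer coefficients and degree at most $(H+n)N$.*

*Proof.* See Appendix B-B. ∎

We can now find the slope of the directed information bound.

**Theorem 2.** *For every $g$, as $D\downarrow D_{\inf}$, both $\mathcal I(D)/\lambda$ and $\mathcal R_M(D)/\lambda$ converge to*
$$\gamma_g\triangleq\limsup_{N\to\infty}\tfrac1N\mathbf E\operatorname{rank}T_N\le\gamma .$$
*For almost every $g$,*
$$\mathcal I(D)=\gamma\lambda+O(1),\qquad\mathcal R_M(D)=\gamma\lambda+O(1).$$

*Proof.* See Appendix B-C. ∎

The next lemma tells when this slope is smaller than one.

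**Lemma 4.** *We have $\gamma=1$ if $n>H$, and $\gamma<1$ otherwise. For delays uniform on $\{0,\dots,H\}$ and fixed $n$, $\gamma\to0$ as $H\to\infty$.*

*Proof.* Suppose $n>H$, and let $J_t$ count the idle instants up to time $t$. As long as no job has been lost, $Q_t=J_t-(t-l_t)$. At an idle instant $Q_t=0$, so $J_t\le H$. Therefore
$$Q_{t-1}+\nu_t=J_{t-1}+1-(t-l_t)\le H+1\le n.$$
By induction no job is ever lost, and $S_N\ge N-H$.

Suppose $n\le H$. If $H$ consecutive delays equal $H$ and the next is zero, then $\nu_t=H+1$ and a job is lost. This pattern has positive frequency, so $\gamma<1$.

Finally, for $t\ge H$,
$$\gamma\le n\Pr\{\nu_t\ge1\}=n\sum_{d=0}^H\Pr\{h(0)=d\}\prod_{i<d}\Pr\{h(0)>i\}.$$
For uniform delays this is at most $\frac n{H+1}\sum_{d\ge0}\exp\big(-\frac{d^2}{2(H+1)}\big)$, which tends to zero. ∎

## V. Lower Bound Problem in the Case of Actuation or Channel Delay

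In (A) and (C), the encoder does not know whether the current word will be overtaken. It must prepare for the event that all of the next words are slow.

Fix an admissible scheme with $\sigma_z^2\le D$. For $a_k\le t\le k+H$, let $\hat s(t,k)$ be the value that $v(t)$ takes when $h(k+1),\dots,h(k+H)$ are all replaced by $H$. This is a function of $(h^k,\eta)$ and the words with index $i\le k$. In (C), it uses only those with $a_i\le t$. Put
$$\epsilon_k\triangleq\sum_{t=a_k}^{k+H}\mathbf E\big[(\hat s(t,k)-s(t,k))^2\mid h\big].$$
The event $h(k+1)=\dots=h(k+H)=H$ has probability $\alpha^H$ and is independent of $(e^k,h^k,\eta)$. On this event, $l_t=k$ and $v(t)=\hat s(t,k)$ for all the above $t$. Since each $t$ has only one value of $l_t$, (5) gives
$$\limsup_{N\to\infty}\frac1N\sum_{k<N}\mathbf E\epsilon_k\le\delta\,\alpha^{-H}.\tag{7}$$

The following lemma bounds the length of a group of words that overtakes its predecessors.

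**Lemma 5.** *Consider (C) and fix $h$. Let $0\le i\le j\le k$ and $\tau$ be such that the words $j,\dots,k$ have arrived by time $\tau$ and the words $i,\dots,j-1$ have not. Let $T$ be the matrix of coefficients of $e(i),\dots,e(k)$ in the variables*
$$s(t,m),\qquad j\le m\le k,\quad a_m\le t\le\min\{\tau,m+H\}.$$
*Then*
$$\sum_{m=j}^k\mathbf E[\ell_m\mid h]\ge\lambda\operatorname{rank}T+\log\pi(T)-\frac1\delta\sum_{m=j}^k\epsilon_m.\tag{8}$$
*For $i=j=k$, the inequality also holds in (A).*

*Proof.* Let $Z=(e^{i-1},\eta)$, $E=(e(i),\dots,e(k))$ and $W=(y_q(j),\dots,y_q(k))$. The words before $i$ are functions of $Z$. Neither the codebooks of the words in $W$ nor the corresponding estimates $\hat s(t,m)$ use the words $i,\dots,j-1$. Kraft's inequality and the chain rule therefore bound the left side of (8) from below by $\mathsf H(W\mid Z)\ge I(E;W\mid Z)$. Subtract from each $\hat s(t,m)$ the part of $s(t,m)$ determined by $e^{i-1}$, and apply Lemma 2. ∎

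We need three constants of the delay law. For independent copies $h_0,h_1,\dots$ of the delay, set
$$P_m^-=\Pr\{h_i\ge h_0+i+m\ \text{ for }1\le i<m\},\qquad P_m^+=\Pr\{h_i\ge h_0+i+1\ \text{ for }1\le i<m\},$$
$$\kappa^\pm\triangleq\sum_{m=1}^nP_m^\pm ,\tag{9}$$
where $P_1^\pm=1$. For the third constant, let $o_0=0$ and, for $k\ge1$,
$$\phi_k=a_{k-1}+o_{k-1}-a_k,\qquad o_k=\mathbf 1\{\phi_k=1\}.\tag{10}$$
Call word $k\ge1$ *heavy* if $\phi_k\ge2$, and call all other words *light*. Let $\omega$ be the limiting expected fraction of heavy words. It exists because $(h(k),o_k)$ is a finite Markov chain.

We have
$$\omega>0\iff H\ge3.\tag{11}$$
Indeed, $o_k=1$ implies $h(k)+o_k=h(k-1)+o_{k-1}-1$. By induction $h(k)+o_k\le H$, and hence $\phi_k\le H-1$. Conversely, consecutive delays $H,0$ give $\phi_k=H-1$.

**Theorem 3.** *If $g(H)\ne0$, then $\mathcal R_A(D)\ge\lambda-C$. If $g$ is regular, then*
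$$\mathcal R_C(D)\ge\kappa^-\lambda-C.$$
*If $g$ is regular and $n\ge2$, then also*
$$\mathcal R_C(D)\ge(1+\omega)\lambda-C.$$

*Proof.* See Appendix B-D. ∎

## VI. Upper Bound Problem and Comparison of the Locations

Our codes split each word into a payload and a check field. The payload holds a few finely rounded numbers, each costing $\lambda+O(1)$ bits. The check field has constant length and prevents rounding errors from accumulating, even when $F$ is unstable. It is a scalar instance of lattice binning [12].

**Theorem 4.** *For every $g$,*
$$\mathcal R_A(D)\le\lambda+C,\qquad\mathcal R_C(D)\le\kappa^+\lambda+C.$$
*If $g$ is regular, then also*
$$\mathcal R_C(D)\le\big(1+(n-1)\omega\big)\lambda+C.$$

*Proof.* See Appendix B-E. ∎

These codes use no common randomness. The format of each word comes from a finite list and can be announced in a header of constant length. Timestamps, as assumed in [1], are therefore enough at the decoder.

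**Corollary 1.** *Let $g$ be regular. Then $\mathcal R_A(D)=\lambda+O(1)$, and the following hold.*

1. *$\mathcal R_C(D)=\lambda+O(1)$ if $n=1$ or $H\le2$.*
2. *$\mathcal R_C(D)=(1+\omega)\lambda+O(1)$ if $n=2$.*
3. *$\mathcal R_C(D)=\kappa^+\lambda+O(1)$ if distinct possible delays differ by at least $2n-1$.*
4. *For every delay law, $1\le\kappa^-\le\kappa^+\le\min\{2\kappa^-,\sum_{m=1}^n1/m\}$. For uniform delays, $\kappa^-\to\sum_{m=1}^n1/m$ as $H\to\infty$.*

*Proof.* The claim on $\mathcal R_A$ and parts 1 and 2 follow from Theorems 3 and 4 and (11). In part 3, $h_i>h_0$ implies $h_i\ge h_0+2n-1$, so $P_m^-=P_m^+$ for $m\le n$.

The event defining $P_m^+$ makes $h_0$ the strict minimum of $m$ i.i.d. variables. Hence $P_m^+\le1/m$. Keeping only the conditions with $m\le i\le2m-2$ shows that $P_{2m}^+\le P_{2m-1}^+\le P_m^-$, so $\kappa^+\le2\kappa^-$. For uniform delays, the variables $h_i/H$ converge in law to independent continuous uniform variables, which gives $P_m^-\to1/m$. ∎

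We can now say exactly when the equivalence of locations in [1, Lemma 8] survives up to a bounded number of bits.

**Corollary 2.** *For almost every $g$ of order $n$, the following hold on $(D_{\inf},\infty)$.*

1. *$\mathcal R_A-\mathcal R_M$ is bounded if and only if $n>H$.*
2. *$\mathcal R_C-\mathcal R_A$ is bounded if and only if $n=1$ or $H\le2$.*
3. *$\mathcal R_C-\mathcal I$ is bounded if and only if $H\le\min\{2,n-1\}$.*

*Each unbounded difference is at least a positive multiple of $\lambda$ for small $\delta$. For uniform delays and fixed $n$, $\liminf_{D\downarrow D_{\inf}}\mathcal R_C(D)/\mathcal I(D)$ tends to infinity with $H$.*

*Proof.* For $\delta\le1$, combine Theorems 2 and 3, Lemma 4, Corollary 1 and (11). For $\delta>1$, all four functions are bounded, because they are nonnegative and nonincreasing. ∎

## VII. Numerical Example

Consider the plant simulated in [1], with $y=z$ and transfer function
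$$\frac{0.165}{(\zeta-2)(\zeta-\mu)},\qquad\mu=0.5789,$$
from $w+u$ to $z$, where $\zeta$ is the transform variable. In a minimal realization, $B_1=B_2$ and $C_1=C_2$. The Riccati equations are solved by
$$X=C_1^TC_1+A^TC_1^TC_1A,\qquad Y=B_1B_1^T+AB_1B_1^TA^T.$$
This gives $K=-C_1A^2/0.165$, $L=AB_1$ and
$$g(j)=-\frac{2^{j+3}-\mu^{j+3}}{2-\mu}.$$
The response has order two and is regular. Remark 3 in Appendix B-B shows that $\gamma_g=\gamma$.

Let the delay equal $H$ with probability $q\in(0,1)$ and zero otherwise. Suppose $G$ slow packets lie between two undelayed ones, and put $m=\min\{G,H\}$. This cycle has $m$ instants without arrivals, then single arrivals, and finally a burst of $m+1$ jobs. After the first cycle with $m\ge1$, every cycle starts with $Q=1$ and has $(m-1)^+$ idle instants. Therefore
$$\gamma=1-(1-q)\sum_{j=2}^Hq^j=1-q^2+q^{H+1}.$$
Also, $\omega=q(1-q)$ for $H\ge3$. For $q=1/2$ the exact slopes are as follows.

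| $H$ | $\mathcal I$ and $\mathcal R_M$ | $\mathcal R_A$ | $\mathcal R_C$ |
|---|---|---|---|
| 1 | $1$ | $1$ | $1$ |
| 2 | $7/8$ | $1$ | $1$ |
| 3 | $13/16$ | $1$ | $5/4$ |
| 4 | $25/32$ | $1$ | $5/4$ |

For $H=3$, moving the delay from the measurement path into the channel multiplies the high-resolution rate by $20/13$.

## VIII. Conclusions

We have compared three locations of a bounded i.i.d. delay in a rate-limited Gaussian control loop. They share one optimal cost and one directed information bound, but their minimal rates can differ by arbitrarily large factors. On the measurement path, the encoder describes only what the controller will use, and for almost every response a finite queue counts the saving. On the actuation path, each word must be accurate because it may turn out to be the newest one. In the channel, a word may also have to repeat part of the words it overtakes.

We have not determined the exact channel slope when $n\ge3$, $H\ge3$ and the possible delays are closely spaced. There our bounds differ by at most a factor of two. Correlated delays and plants with several inputs also remain to be studied.

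## Appendix A: Reduction to Tracking

We prove Lemma 1. Given $u^{k-1}$, the vectors $y^j$ and $e^j$ are related by an invertible affine map for each $j\le k$. The same is true of $u(k)$ and $v(k)$. Each block in (2) or (3) can recompute $u^{k-1}$ and $v^{k-1}$ from its own arguments. Induction on $k$ gives the equivalence of the classes.

The $k$th term in (4) thus equals $I(v(k);e^{l_k}\mid v^{k-1},h)$. Given $h$, the innovations after $l_k$ are independent of $(e^{l_k},v^k)$. We may therefore replace $e^{l_k}$ by $e^{N-1}$ and sum by the chain rule.

Since $B_1D_{21}^T=0$, the vector $B_1w(t)$ is independent of $(x(t),u(t))$. Put $V_t=\mathbf E[x(t)^TXx(t)]$. Completing the square gives
$$\mathbf E|z(t)|^2+V_{t+1}-V_t=\operatorname{tr}(B_1^TXB_1)+\Omega\,\mathbf E(u(t)-Kx(t))^2.\tag{12}$$
The Kalman filtering error $\tilde x(t)$ has covariance $Y-LL^T$ and is independent of $(e^t,h,\eta)$. Moreover,
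$$u(t)-Kx(t)=\big(v(t)-s(t,l_t)\big)-\sum_{l_t<i\le t}g(t-i)e(i)-K\tilde x(t).$$
The three terms are orthogonal, and the last two have bounded variance. As $A+B_2K$ is stable, admissibility is equivalent to mean-square boundedness of $u-Kx$, and hence of the first term. Averaging (12) proves (5), with
$$D_{\inf}=\operatorname{tr}(B_1^TXB_1)+\Omega K(Y-LL^T)K^T+\Omega\sum_{j=0}^{H-1}g(j)^2\prod_{i=0}^j\Pr\{h(0)>i\}.$$

## Appendix B: Proofs

### A. Proof of Theorem 1

*Ordering.* Every word that has arrived by time $k$ has index at most $l_k$. A scheme for (C) is thus a scheme for (A). Given a scheme for (A), the encoder in (M) can send at time $k$ the concatenation of the words $l_{k-1}+1,\dots,l_k$. This is conditionally prefix-free, produces the same control, and uses no more bits up to any time.

In (M), Kraft's inequality and the independence of $\eta$ give
$$\sum_{k<N}\mathbf E\ell_k\ge\mathsf H(y_q^{N-1}\mid h,\eta)\ge I(e^{N-1};v^{N-1}\mid h,\eta)\ge I(e^{N-1};v^{N-1}\mid h).$$

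*Achievability.* Take a feasible law in (4) with finite information rate, and fix $h$. Centering $v$ preserves the information and does not increase the error, so assume that $v$ has zero mean. Orthogonal projection gives
$$v(k)=f_k(e^{l_k})+f_k'(v^{k-1})+\psi(k),\tag{13}$$
where $f_k,f_k'$ are linear forms whose coefficients depend only on $h^k$. The residuals $\psi(k)$ are uncorrelated with each other and with all of $e$. Let $\sigma_k^2$ be their variances.

If $\sigma_k=0$, then $f_k(e^{l_k})$ is a Gaussian variable determined by $v^k$. Finiteness of the information forces $f_k=0$, and nothing needs to be sent.

Stack the forms $f_k$ with $k<N$ and $\sigma_k>0$ as $\Phi e^{N-1}$, and let $\Sigma$ be the diagonal matrix of the corresponding variances. The vector $\Phi e^{N-1}+\psi$ is a function of $v^{N-1}$. The best linear estimate of $e^{N-1}$ from it has error covariance $(I+\Phi^T\Sigma^{-1}\Phi)^{-1}$. Hence, for this $h$,
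$$I(e^{N-1};v^{N-1})\ge\tfrac12\log\det(I+\Phi^T\Sigma^{-1}\Phi).\tag{14}$$

Now quantize each $f_k(e^{l_k})$ with step $\sqrt{12}\,\sigma_k$ and an independent uniform subtractive dither. By [11], the errors $\tilde\psi(k)$ are independent, uniform with variances $\sigma_k^2$, and independent of $e$. Also by [11], the joint entropy of the indices given the dither equals
$$\mathsf h(\Phi e^{N-1}+\tilde\psi)-\mathsf h(\tilde\psi).$$
By Gaussian maximum entropy, this exceeds the right side of (14) by at most $\frac N2\log\frac{2\pi\mathrm e}{12}$. Coding each index given the earlier indices, the dither and $h^k$ adds at most one bit per sample.

The decoder runs (13) with $\tilde\psi$ in place of $\psi$. This preserves the second moments of $(e,v)$, and hence admissibility and performance. Average over $h$ and take the infimum over laws. ∎

### B. Proof of Lemma 3

*Upper bound.* Let $r_t$ be the rank of rows $0,\dots,t$ of $T_N$. Let $\mathcal X_t\subseteq\mathbb R^n$ be the space of states $\xi(l_t)$ generated by input vectors that these rows annihilate, and put $m_t=\dim\mathcal X_t$. Define $\mathcal X_t^-$ in the same way using only rows $0,\dots,t-1$. By (6),
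$$\mathcal X_t^-=F^{\nu_t}\mathcal X_{t-1}+\operatorname{span}\{F^ib:0\le i<\nu_t\},\qquad\mathcal X_t=\mathcal X_t^-\cap\ker(cF^{t-l_t}).$$
Row $t$ increases the rank exactly when $cF^{t-l_t}$ does not vanish on $\mathcal X_t^-$. Therefore
$$m_t+r_t-r_{t-1}=\dim\mathcal X_t^-\le\min\{n,m_{t-1}+\nu_t\}.\tag{15}$$

We show by induction that $r_t\le S_{t+1}$ and $r_t+m_t\le S_{t+1}+Q_t$. All these quantities vanish at $t=-1$. By (15),
$$r_t+m_t\le\min\{S_t+n,\ S_t+Q_{t-1}+\nu_t\}=S_{t+1}+Q_t.$$
If the queue is idle at time $t$, then $Q_t=0$ and this gives $r_t\le S_{t+1}$. Otherwise $r_t\le r_{t-1}+1\le S_{t+1}$.

*Choice of the minor.* Take as rows the service times $t_1<\dots<t_r$ before $N$, and as columns the served jobs $i_1<\dots<i_r$. Here $r=S_N$. Each $g(j)$ is an integer polynomial in $\theta$ of degree at most $j+1$. Job $i_p$ arrives by time $i_p+H$ and waits at most $n-1$ steps. Every term of the determinant thus has degree at most
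$$\sum_p(t_p-i_p+1)\le(H+n)N.$$

List the arrivals of these jobs and the services in the order in which they occur. Draw an up-step for each arrival and a down-step for each service. The resulting path starts and ends at height zero and stays in $[0,n]$. Write $q\prec p$ if up-step $q$ precedes down-step $p$, which is equivalent to $i_q\le l_{t_p}$.

Every sequence $g(j)=\sum_{m=1}^nc_m\mu_m^j$ corresponds to some $\theta$. It therefore suffices to prove the following claim.

*Claim.* For any such path and any strictly increasing integer labels $(i_q)$ and $(t_p)$, the matrix
$$W_{p,q}=\mathbf 1\{q\prec p\}\sum_{m=1}^nc_m\mu_m^{t_p-i_q}$$
is nonsingular for some real $c_m$ and positive $\mu_m$.

We use induction on $n$. An empty path, which is the only case for $n=0$, has determinant one. Otherwise, let $W'$ be the matrix formed with the first $n-1$ exponentials, and let $U_{p,q}=\mathbf 1\{q\prec p\}$. Expanding the determinant of a sum gives
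$$\det W=\sum_{|\mathcal P|=|\mathcal Q|}\pm\,c_n^{|\mathcal P|}\,\mu_n^{\sum_{\mathcal P}t_p-\sum_{\mathcal Q}i_q}\,\det U[\mathcal P,\mathcal Q]\,\det W'[\mathcal P^c,\mathcal Q^c].\tag{16}$$

Columns of $U$ from the same maximal run of up-steps are equal. So are rows from the same maximal run of down-steps. The largest nonzero minors of $U$ therefore select exactly one step from every run, and each such minor is unit triangular. Among these selections, the exponent of $\mu_n$ has a unique maximizer: take the first step of every up-run and the last step of every down-run. The coefficient of the corresponding monomial in $(c_n,\mu_n)$ in (16) is the single determinant $\pm\det W'[\mathcal P^c,\mathcal Q^c]$.

The selected steps alternate between up and down. Every other step lies between a selected up-step and the next selected down-step, and both of its endpoints have height at least one. Deleting the selected steps thus lowers every remaining step by exactly one, and leaves a path from zero to zero in $[0,n-1]$. By induction, the above coefficient is nonzero for some choice of the first $n-1$ exponentials. Then (16) is nonzero for some $c_n$ and $\mu_n>0$. ∎

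**Remark 3.** Suppose $n=2$, $F$ is invertible and $cF^jb\ne0$ for $-1\le j\le H$. Then $\operatorname{rank}T_N=S_N$ for every delay realization. By induction, $\mathcal X_{t-1}$ is either zero or the line $\ker(cF^d)$ with $d=t-1-l_{t-1}$. The form $cF^{d+1}$ does not vanish on this line, and $b$ does not lie in its image under $F$. Also, $cF^{t-l_t}b\neq0$, and $b,Fb$ span the plane. Hence (15) is always an equality, and the rank increases whenever $\mathcal X_t^-\ne\{0\}$. This is the recursion of the queue.

### C. Proof of Theorem 2

By Theorem 1, it is enough to treat $\mathcal I$.

*Upper bound.* Let $v(t)$ be $s(t,l_t)$ plus independent Gaussian noise of variance $\delta\le1$. Given $h$, the information over $N$ steps is
$$\tfrac12\log\det(I+T_NT_N^T/\delta)\le\lambda\operatorname{rank}T_N+\tfrac12\log\det(I+T_NT_N^T).$$
Let $\Gamma$ be the lower triangular Toeplitz matrix with first column $(1,-p_1,\dots,-p_n,0,\dots)^T$. The matrix $T_N$ differs from the full lower triangular Toeplitz matrix of $g$ only on the diagonals $0\le t-i<H$. By the recurrence for $g$, the matrix $\Gamma T_N$ has bounded bandwidth and bounded entries. Since $\det\Gamma=1$, Hadamard's inequality gives
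$$\det(I+T_NT_N^T)=\det\big(\Gamma\Gamma^T+(\Gamma T_N)(\Gamma T_N)^T\big)\le C^N.$$
Thus $\mathcal I(D)\le\gamma_g\lambda+C$, and $\gamma_g\le\gamma$ by Lemma 3.

*Lower bound for every $g$.* Split time into blocks of length $m$. By the chain rule, $I(e^{N-1};v^{N-1}\mid h)$ is at least the sum over blocks of the information between $e$ and $v$ within the block, given $h$ and the earlier innovations. Whether $i\le l_t$ depends only on $h(i),\dots,h(t)$. Each complete diagonal block of $T_N$ therefore has the law of $T_m$. Lemma 2 and (5) yield
$$\mathcal I(D)\ge\tfrac1m\big(\lambda\,\mathbf E\operatorname{rank}T_m+\mathbf E\log\pi(T_m)\big)-1.$$
The last expectation is finite because $T_m$ takes finitely many values. Divide by $\lambda$, let $\delta\downarrow0$, and take the upper limit in $m$.

*Lower bound for almost every $g$.* We use an elementary estimate of the kind familiar from the theory of Mahler measure. Let $P$ be a nonzero integer polynomial and let $\rho\ge1$. Then the mean of $\log^-|P|$ over $[-\rho,\rho]^{2n}$ is at most $(\deg P)\log\mathrm e$.

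To see this, factor $P$ as a polynomial in its first variable. Each complex root $\zeta$ contributes at most $\log\mathrm e$ to the mean, because $\int_{\mathbb R}\log^-|x-\zeta|\,dx\le2\log\mathrm e$. Repeat the argument with the leading coefficient, whose degree is at most $\deg P$ minus the number of roots. The process ends with a nonzero integer, which contributes nothing.

By Lemma 3, the mean of $\frac1N\mathbf E\log^-|P_N(\theta)|$ over each such cube is at most $(H+n)\log\mathrm e$. Fatou's lemma gives
$$C(\theta)\triangleq\liminf_{N\to\infty}\tfrac1N\mathbf E\log^-|P_N(\theta)|<\infty$$
for almost every $\theta$. Fix such a $\theta$ and a subsequence of finite terms attaining this lower limit. Along it, $P_N(\theta)\ne0$ almost surely, so $\operatorname{rank}T_N=S_N$ and $\pi(T_N)\ge|P_N(\theta)|$. Apply Lemma 2 to $T_N$ along this subsequence. Every feasible law then has information rate at least $\gamma\lambda-C(\theta)-1$. ∎

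### D. Proof of Theorem 3

For each $h$, we partition the words $0,\dots,N-1$ into groups and add the inequalities (8). In every application below, either $i=k$ or $k\le\tau<a_i\le i+H$. The matrices $T$ thus come from a finite list, and $\log\pi(T)\ge-C$. By (7), the error terms cost at most $\alpha^{-H}$ bits per sample. It remains to count ranks.

*Actuation path.* Take $i=j=k$ and $\tau=k+H$. The matrix $T$ is a column containing $g(H)$, so every word contributes rank one. This choice is available in (C) as well.

*The bound with $\kappa^-$.* For $k\ge n$, let $m\le n$ be the largest integer such that $a_{k-r}\ge a_k+m$ for $1\le r<m$. These conditions are nested in $m$, so $\mathbf Em=\kappa^-$. Take $j=k$, $i=k-m+1$ and $\tau=a_k+m-1$. Then $\tau\le k+H$; for $m\ge2$ this follows from $\tau<a_{k-1}$. After reversing its columns,
$$T=[g(h(k)+p+q)]_{0\le p,q<m},$$
which has rank $m$ by regularity.

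*The bound with $\omega$.* We assign to each heavy word $k$ a group whose rank exceeds its size by one. If $a_{k-1}\ge a_k+2$, use the word $k$ alone and the preceding construction with $m=2$.

Otherwise, $a_{k-1}=a_k+1$ and $o_{k-1}=1$. Let $j\ge1$ be the start of the run of ones in $o$ that ends at $k-1$, and put $\tau=a_k+1$. By (10),
$$a_{j-1}=\tau+1,\qquad a_j=\dots=a_{k-1}=\tau,\qquad a_k=\tau-1.$$
Apply Lemma 5 with $i=j-1$. The rows of $T$ correspond to $s(\tau,j),\dots,s(\tau,k)$ and $s(\tau-1,k)$. The differences
$$s(\tau,m)-s(\tau,m-1)=g(\tau-m)e(m)$$
determine $e(j+1),\dots,e(k)$. The rows $s(\tau-1,k)$ and $s(\tau,j)$ then determine $e(j)$ and $e(j-1)$, through the nonsingular matrix $[g(h(j)-1+p+q)]_{0\le p,q<2}$. The $k-j+1$ words therefore contribute rank $k-j+2$.

These groups are disjoint, because heavy words have $o_k=0$. Each remaining word contributes rank one by itself. The total rank is $N$ plus the number of heavy words. ∎

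### E. Proof of Theorem 4

Round all numbers to the nearest multiple of $\varepsilon\le1$. Say that the decoder *has* a quantity when it knows its rounded value.

The check field of word $k$ contains the residues, modulo a fixed integer $\Lambda$, of the integer rounding indices of the coordinates of $\xi(k)$ and of $s(a_k,k)$. If the decoder can estimate one of these numbers within $C'\varepsilon$ and $\Lambda>2C'+1$, then the residue identifies its rounded value. Each estimate below is a linear combination of quantities that the decoder already has, with a coefficient vector from a finite list. One choice of $C'$ and $\Lambda$ therefore works for all $k$ and $\varepsilon$.

Each payload number will be Gaussian given $h$, with zero mean and a variance from a finite list. Its rounded value has a prefix-free code of expected length at most $\log(1/\varepsilon)+C$. We will show that at every time $t$ the decoder has either $\xi(l_t)$ or $s(t,l_t)$. By (6), it can then track $s(t,l_t)$ within $C\varepsilon$. Taking $\varepsilon$ to be a small constant times $\sqrt\delta$ gives an admissible scheme with $\sigma_z^2\le D$. Its rate is at most $\lambda$ times the mean number of payload entries, plus $C$.

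*Actuation path.* The payload is $e(k)$. From it and $\xi(k-1)$, the decoder estimates $\xi(k)$, and so has $\xi(k)$.

*First channel code.* Let $p$ be the largest index below $k$ with $a_p\le a_k$, or $p=-1$ if there is none. Then $k-p\le H$. Put $r=\min\{n,k-p\}$. By the Cayley–Hamilton theorem,
$$\xi(k)-F^{k-p}\xi(p)\in\operatorname{span}\{b,Fb,\dots,F^{r-1}b\}.$$
The payload consists of the $r$ coordinates of this vector. By induction on $k$, the decoder has $\xi(p)$ by time $a_p\le a_k$, and hence has $\xi(k)$ at time $a_k$. For large $k$, the event $k-p\ge m$ has probability $P_m^+$. Thus $\mathbf Er=\kappa^+$.

*Second channel code.* A heavy word carries the $n$ coordinates of $\xi(k)-F^{H+1}\xi(k-H-1)$. A light word carries the single number $s(a_k,k)-s(a_k,p)$, with $p$ as above. We prove by induction that the decoder has $s(a_k,k)$ at time $a_k$, and has $\xi(k)$ by time $a_k+o_k$.

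If word $k$ is heavy, the decoder has $\xi(k-H-1)$ by time $k$. It obtains both quantities at time $a_k$.

Suppose word $k$ is light. At time $a_k$ the decoder can estimate $s(a_k,p)$. This number is zero if $p=-1$. The decoder has it if $a_p=a_k$, and has $\xi(p)$ if $a_p<a_k$. Adding the payload and using the check field gives $s(a_k,k)$. Moreover,
$$g(h(k))\,e(k)=s(a_k,k)-cF^{h(k)+1}\xi(k-1),$$
and $g(h(k))\ne0$ by regularity. The decoder therefore obtains $\xi(k)$ as soon as it also has $\xi(k-1)$. For $k=0$ this is at time $a_0$. For $k\ge1$ it is no later than
$$\max\{a_k,\ a_{k-1}+o_{k-1}\}=a_k+o_k,$$
where the equality uses $\phi_k\le1$. This completes the induction.

Finally, let $k=l_t\ge0$. Either $t=a_k$ and the decoder has $s(t,k)$, or $t\ge a_k+1$ and it has $\xi(k)$. The mean number of payload entries is $1+(n-1)\omega$. ∎
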